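# An $\exp(cn^{2/9})$ typical-start lower bound for low-temperature SK Glauber dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider rate-one-per-site heat-bath dynamics for the zero-field Gaussian Sherrington–Kirkpatrick model at a fixed inverse temperature $\beta>1$, started from one Gibbs sample that is then held fixed. We prove that reaching total-variation distance $1/4$ takes time at least $\exp(c_\beta n^{2/9})$, with probability tending to one over the disorder and the sample. The best exponent in the literature was $1/10000$. The value predicted in physics, which we do not reach, is $1/3$. The bound also holds for every Gibbs-preserving Markov chain that changes at most a small fixed fraction of the spins per step. The proof uses Lopatto's description of the Parisi measure and the finite-size estimates of Aronow and Lopatto.

## 1 Introduction

In the low-temperature phase of the Sherrington–Kirkpatrick model [16], a configuration drawn from equilibrium is forgotten slowly, but not exponentially slowly. A recent preprint of OpenAI [10] shows that heat-bath dynamics started from such a configuration mixes by time $\exp(n^{1-a})$, with $a=1/40000000$. Its proof joins two regions of the cube by a very long sequence of configurations that avoids a prescribed set of small Gibbs mass.

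We ask how far the theorem and this construction can be improved. We show that $a$ cannot exceed $7/9$. The obstruction is the length of the connecting sequence. Once a suitable set of Gibbs mass at most $\exp(-n^{1/3})$ is removed, every short-step path from a configuration to its negative has at least $\exp(cn^{2/9})$ steps.

### 1.1 Model and main theorems

Let $J_{ij}$, $1\le i<j\le n$, be independent standard Gaussian variables. On $\{-1,1\}^n$ put
$$
H(\sigma)=\frac1{\sqrt n}\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad \pi(\sigma)=\frac{e^{\beta H(\sigma)}}{Z}.
$$
In heat-bath dynamics, each spin is resampled at rate one from its conditional law under $\pi$. Write $P_t$ for the transition kernel and
$$
T(\sigma)=\inf\{t\ge0:\|P_t(\sigma,\cdot)-\pi\|_{\rm TV}\le1/4\}.
$$

**Theorem 1 (Slow mixing from a typical Gibbs state).** *For every fixed $\beta>1$ there is $c>0$ such that*
$$
\mathbb P_{J,\ \sigma_0\sim\pi}\left\{T(\sigma_0)\ge\exp(cn^{2/9})\right\}\longrightarrow1\qquad\text{as }n\to\infty.
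$$
*The same conclusion holds, with time counted in steps, for every Markov kernel that preserves $\pi$ and changes at most $cn$ spins per step. The kernel may depend on the disorder and need not be reversible.*

Together with [10, Theorem 1], this gives
$$
cn^{2/9}\le\log T(\sigma_0)\le n^{1-1/40000000}
$$
for heat-bath dynamics, with probability tending to one.

Theorem 1 follows from a statement about the Gibbs measure alone. Let $R(x,y)=x\cdot y/n$ for $x,y\in\mathbb R^n$. Let $q_*\in(0,1)$ be the top of the support of the Parisi measure.

**Theorem 2 (Confinement of short paths).** *Fix $\beta>1$ and $0<\delta<q_*$. There is $c>0$ with the following property. Let $N=N_n$ be deterministic, with $n^{1/3}\le N\le cn$. With probability tending to one, there are a set $\Omega$ with $\pi(\Omega^c)\le e^{-N}$ and a map $v:\Omega\to[-1,1]^n$ such that*
$$
R(v(x_0),v(x_0))\le q_*+\delta,\qquad R(x_L,v(x_0))\ge q_*-\delta
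$$
*for every sequence $x_0,\dots,x_L$ in $\Omega$ that has consecutive Hamming distances at most $cn$ and length*
$$
L\le\exp\big(c(n/N)^{1/3}\big).
$$

Thus a short path from $x_0$ stays in an open half-space that contains $x_0$ and has Gibbs mass at most $1/2$. For $N=n^{1-a}$ with $0<a\le2/3$, leaving this half-space within $\Omega$ takes more than $\exp(cn^{a/3})$ steps. A construction like that of [10, Section 6], which has to avoid an arbitrary set of mass $\exp(-n^{1-a})$, therefore needs stretched-exponentially many configurations.

The balanced-cut estimate [10, Proposition 7] has a corresponding limit.

**Corollary 3 (Cuts and autocorrelations).** *Fix $\beta>1$ and $\delta>0$. There is $c>0$ such that the following hold for heat-bath dynamics, with disorder probability tending to one.*

1. *Some set $S$ with $1/5\le\pi(S)\le4/5$ has stationary flow at most $\exp(-cn^{2/9})$ to its complement.*
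2. *The stationary process satisfies $\mathbb E[R(\sigma_0,\sigma_t)\mid J]\ge q_*-\delta$ for all $t\le\exp(cn^{2/9})$.*

### 1.2 Earlier mixing results and proof ingredients

Theoretical arguments and simulations suggest that logarithmic relaxation times are of order $n^{1/3}$ [4, 14, 19]. Sellke [15] proved that the worst-start mixing time is exponential at large $\beta$, and observed that the prediction may still describe random starts. Ben Arous and Jagannath [3] derived exponentially small spectral gaps from overlap barriers in other mean-field models.

The closest earlier work is [11], which proves the typical-start lower bound $\exp(n^{1/10000})$. We take its general plan from there: a trajectory is covered by sampled reference configurations, and a three-replica *locking* estimate says that two strongly overlapping configurations have nearly the same overlap with a third. Our locking estimate has a cubic cost and remains valid up to and slightly beyond $q_*$. Our references have overlap close to $q_*$ with the trajectory. These two properties allow a deterministic doubling argument in place of the backward searches of [11]. That argument is related to the logarithmic loss in Gromov's tree approximation [7].

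Locking is a quantitative form of ultrametricity. Franz, Parisi and Virasoro [6] found by a replica computation that violating ultrametricity has an extensive cost. Panchenko [12] proved ultrametricity from the Ghirlanda–Guerra identities. His comparison of barycenters of duplicated replicas appears in Lemma 7 below.

Our upper bounds start from Guerra's interpolation [8], extended to coupled replicas and fractional moments by Talagrand [17, 18] and to vector spins by Panchenko [13]. We evaluate them by stochastic control, following Auffinger and Chen [2] and Chen [5]. Unlike [11], we rely on the full-support theorem of Lopatto [9] and the finite-size bounds of Aronow and Lopatto [1]. Section 3 states these inputs precisely.

### 1.3 How the proof forces long paths

For three replicas with ultrametric overlaps in $[0,q_*]$, the natural interpolation follows a tree and returns three times the Parisi value. Section 4 inserts a short segment in which the first replica is correlated positively with the second and negatively with the third. The variances are chosen so that the resulting error depends only on differences of magnetizations. Marginal stability of the Parisi measure then determines its sign. An overlap discrepancy $g$ between two replicas that separate a distance $\Delta$ further up the tree costs at least $cn\Delta g^2$.

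Section 5 attaches to almost every configuration a neighborhood of Gibbs mass at least $e^{-O(N)}$. Section 6 samples one reference from the neighborhood of each point of a path. These references satisfy locking at resolution $(N/n)^{1/3}$. Each time the end-to-end overlap drops by a fixed multiple of this resolution, the required length doubles.

Section 7 takes $N=n^{1/3}$, the size of the available bound on the finite-size correction to the log partition function. There are then of order $n^{2/9}$ doublings.

## 2 Notation and Gaussian completion

Fix $\beta>1$. Constants $c,C>0$ may change from line to line and depend only on $\beta$ unless stated otherwise. All assertions are for sufficiently large $n$. For symmetric matrices, $\langle A,Q\rangle=\operatorname{tr}(AQ)$.

Add to $H$ an independent $N(0,1/2)$ variable, the same for every configuration. This changes neither $\pi$ nor the dynamics, and it gives
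$$
\mathbb EH(\sigma)H(\tau)=\tfrac n2R(\sigma,\tau)^2.
$$
From now on $H$ and $Z$ refer to the completed model.

For a $k\times k$ matrix $\mathsf R$, let $Z(\mathsf R)$ be the sum of $\exp(\beta\sum_iH(\sigma^i))$ over all $k$-tuples with overlap matrix $\mathsf R$. These tuples have $\pi^{\otimes k}$-mass $Z(\mathsf R)/Z^k$.

Gaussian concentration would lose $\sqrt n$ in the logarithm, which is too much here, so we use fractional moments. Put
$$
s=n^{-1/4},\qquad p_s(Z')=\frac1{ns}\log\mathbb E(Z')^s
$$
for a positive function $Z'$ of the disorder. Markov's inequality gives
$$
\mathbb P\{\log Z'>np_s(Z')+n^{1/3}\}\le\exp(-n^{1/12}).\tag{1}
$$

## 3 Scalar inputs and a comparison for coupled replicas

### 3.1 Equilibrium inputs

Let $\mu$ be the Parisi measure and $\alpha(q)=\mu([0,q])$. Let $\Phi$ solve
$$
\Phi_q+\tfrac{\beta^2}2(\Phi_{yy}+\alpha\Phi_y^2)=0,\qquad\Phi(1,y)=\log(2\cosh y).
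$$
The Parisi value is
$$
\mathcal P=\Phi(0,0)-\tfrac{\beta^2}2\int_0^1q\,\alpha(q)\,dq.
$$
Write $m=\Phi_y$, $a=\Phi_{yy}$ and $b=\Phi_{yyy}$. For a standard Brownian motion $W$, solve
$$
dY_q=\beta^2\alpha(q)m(q,Y_q)\,dq+\beta\,dW_q,\qquad Y_0=0.
$$
Let $m_q,a_q,b_q$ denote the three functions evaluated at $(q,Y_q)$, and put $\Gamma(q)=\mathbb Em_q^2$. We use the following results.

**(I1)** [9, Theorem 1.1, Proposition 2.1, Lemmas 2.5–2.6]. The support of $\mu$ is $[0,q_*]$, with $0<q_*<1$. The function $\alpha$ is continuous on $[0,q_*)$, and $\alpha_*:=\alpha(q_*-)$ lies in $(0,1)$. Every spatial derivative of $\Phi$ of positive order is bounded and jointly continuous, with $|m|\le1$ and $0<a\le1$. Moreover
$$
dm_q=\beta a_q\,dW_q,\qquad da_q=-\beta^2\alpha(q)a_q^2\,dq+\beta b_q\,dW_q,
$$
and $\Gamma(q)=q$ on $[0,q_*]$.

**(I2)** [10, Lemma 3]. The function $q\mapsto\mathbb Ea_q^2$ is nonincreasing on $[q_*,1]$.

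**(I3)** [1, Theorem 1.4 and Step 4 of Section 1.2]. We have $\mathbb E\log Z\ge n\mathcal P-Cn^{1/3}$ and $\operatorname{Var}\log Z\le Cn^{7/15}$. Also $\alpha(q)\ge cq$ near zero.

By Chebyshev's inequality, with probability tending to one,
$$
\log Z\ge n\mathcal P-Cn^{1/3}.\tag{2}
$$
The PDE and (I1) show that the spatial derivatives of $\Phi$ are Lipschitz in $q$. Itô's formula gives $\Gamma'=\beta^2\mathbb Ea_q^2$ and, for $q\ne q_*$,
$$
\Gamma''=\beta^4\,\mathbb E[b_q^2-2\alpha(q)a_q^3].
$$
Hence
$$
\beta^2\mathbb Ea_q^2=1,\qquad\mathbb Eb_q^2=2\alpha(q)\,\mathbb Ea_q^3\qquad(0\le q<q_*).\tag{3}
$$
By continuity, $\Gamma''(q_*+)=-2\beta^4(1-\alpha_*)\mathbb Ea_{q_*}^3<0$. Together with (I2), this yields
$$
r-\Gamma(r)\ge c(r-q_*)^2\qquad(q_*\le r\le1).\tag{4}
$$

### 3.2 Schemes and their diffusions

Let $k\le3$. A *scheme* for an overlap matrix $\mathsf R$ consists of two objects:

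- a Lipschitz path $Q:[0,U]\to\mathbb R^{k\times k}$ of symmetric matrices, with $Q(0)=0$, $Q(U)=\mathsf R$ and $Q'\succeq0$;
- a nondecreasing function $\zeta:[0,U]\to[0,1]$.

We require $Q(u)=u\mathbf 1\mathbf 1^{\mathsf T}$ and $\zeta(u)=\alpha(u)/k$ for $u\le q_*/2$. We call $Q_{ii}$ the *clock* of replica $i$. Define
$$
A=\operatorname{diag}\big(\alpha(Q_{ii})Q'_{ii}\big)-\zeta Q'.
$$

Let $B$ be a centered Gaussian process with independent increments and covariance $Q(u)$. A *perturbed diffusion of size $\omega$* is a solution of
$$
dX=\beta^2\zeta Q'M\,du+\beta\,dB+f\,du,\qquad X(0)=0,\qquad M_i=m(Q_{ii},X_i).\tag{5}
$$
Here $f$ is adapted, $f(u)$ lies in the range of $Q'(u)$, and $\omega\le C$ is a random variable such that
$$
\int_u^{u'}|f_i|\le\omega\,\big(Q_{ii}(u')-Q_{ii}(u)\big)^{1/2}\qquad\text{for all }i\text{ and }u<u'.\tag{6}
$$
Write $X^\circ,M^\circ$ for the solution with $f=0$ and the same noise. Since $\int\operatorname{tr}Q'=k$, Gronwall's inequality gives
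$$
\sup_u|X-X^\circ|\le C\omega.\tag{7}
$$

We also need a partition function with an additional field. For a standard Gaussian vector $G\in\mathbb R^n$, put
$$
Z_w=\Big[\mathbb E_G\Big(\sum_\sigma e^{\beta H(\sigma)+\sqrt w\,G\cdot\sigma}\Big)^{\alpha_*}\Big]^{1/\alpha_*}.
$$

**Lemma 4 (Comparison).** *(a) Let $k\in\{2,3\}$. For every scheme and every $\lambda\in\mathbb R$, there is a perturbed diffusion such that*
$$
\begin{aligned}
p_s(Z(\mathsf R))\le{}&k\mathcal P-\frac{\beta^2}2\,\mathbb E\int_0^U\big(M^{\mathsf T}AM-\langle A,Q\rangle\big)\,du-c\,\mathbb E\omega^2\\
&+\lambda\big(\mathbb EM_1(U)M_2(U)-\mathsf R_{12}\big)+\frac{\lambda^2}2+Cs^3 .
\end{aligned}\tag{8}
$$
*The constants do not depend on the scheme.*

*(b) For $0\le w\le1$,*
$$
p_s(Z_w)\le\mathcal P+\frac w2\big(1-(1-\alpha_*)q_*\big)+C(w^2+s^3).
$$

*Proof.* **Interpolation.** Let $\hat\zeta$ be a step function with values $s\le\zeta_1\le\dots\le\zeta_L\le1$ on consecutive intervals $[u_{l-1},u_l]$. Put $Q_l=Q(u_l)$, $\zeta_0=s$ and $\zeta_{L+1}=1$. At level $l\ge1$, take centered Gaussian vectors $(h_l^1,\dots,h_l^k)$, independent across sites and levels, with single-site covariance $\beta^2(Q_l-Q_{l-1})$. Level zero carries $H$. Define
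$$
F_L=\log\sum\exp\sum_{i=1}^k\Big(\sqrt t\,\beta H(\sigma^i)+\sqrt{1-t}\sum_lh_l^i\cdot\sigma^i\Big),
$$
$$
F_{l-1}=\frac1{\zeta_l}\log\mathbb E_l\,e^{\zeta_lF_l}\qquad(0\le l\le L).
$$
The outer sum runs over tuples with overlap matrix $\mathsf R$, and $\mathbb E_l$ integrates level $l$.

We use the usual integration-by-parts formula [8, 18]. If a Gaussian field with covariance $vK$ is integrated at level $j$, then
$$
\partial_vF_{-1}=\frac12\Big[\langle K(\sigma,\sigma)\rangle-\sum_{l\ge j}(\zeta_{l+1}-\zeta_l)\langle K(\sigma,\sigma')\rangle_l\Big].
$$
In these averages, level $l$ is reweighted by $e^{\zeta_l(F_l-F_{l-1})}$, and tuples are drawn from the terminal Gibbs law. Under $\langle\cdot\rangle_l$, two tuples share the levels up to $l$ and are otherwise conditionally independent.

Let $\mathsf R'$ be the matrix of overlaps between the two tuples. Completing the square in the Frobenius norm gives
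$$
\frac1n\partial_tF_{-1}=-\frac{\beta^2}2\int\hat\zeta\langle Q,Q'\rangle\,du-\frac{\beta^2}4\sum_{l=0}^L(\zeta_{l+1}-\zeta_l)\big\langle|\mathsf R'-Q_l|^2\big\rangle_l .
$$
We discard the last sum, which is nonnegative.

At $t=1$, $F_{-1}=np_s(Z(\mathsf R))$. At $t=0$, insert the factor $\exp\{\lambda n(R(\sigma^1,\sigma^2)-\mathsf R_{12})\}=1$ and then drop the constraint. The recursion factors over sites, so
$$
p_s(Z(\mathsf R))\le\Psi(0,0)-\lambda\mathsf R_{12}-\frac{\beta^2}2\int\hat\zeta\langle Q,Q'\rangle\,du.\tag{9}
$$
Here $\Psi$ solves
$$
\Psi_u+\tfrac{\beta^2}2\big(\langle Q',\nabla^2\Psi\rangle+\hat\zeta\,\nabla\Psi^{\mathsf T}Q'\nabla\Psi\big)=0.
$$
By Hoeffding's lemma, its terminal value satisfies
$$
\psi(y)=\log\sum_{e\in\{-1,1\}^k}\exp(y\cdot e+\lambda e_1e_2)\le\sum_i\Phi(1,y_i)+\lambda\tanh y_1\tanh y_2+\frac{\lambda^2}2 .
$$

**Passage to a controlled diffusion.** Each $|\partial_i\Psi|$ is at most one. Itô's formula with $p=\nabla\Psi$ therefore shows that
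$$
\Psi(0,0)\le\sup_p\mathbb E\Big[\psi(X(U))-\frac{\beta^2}2\int\hat\zeta\,p^{\mathsf T}Q'p\,du\Big],\qquad dX=\beta^2\hat\zeta Q'p\,du+\beta\,dB.
$$
The supremum is over progressively measurable $p$ with values in $[-1,1]^k$. It is continuous in $\hat\zeta\in L^1$. After substituting it in (9), we may thus take $\hat\zeta=\max(\zeta,s)$.

Choose a control within $s^3$ of the supremum. Put $M_i=m(Q_{ii},X_i)$ and
$$
\mathcal K=\int\hat\zeta\,(p-M)^{\mathsf T}Q'(p-M)\,du\le C.
$$
Let $\hat A$ be defined like $A$, with $\hat\zeta$ in place of $\zeta$. Itô's formula and the Parisi equation give
$$
\mathbb E\Big[\sum_i\Phi(1,X_i(U))-\frac{\beta^2}2\int\hat\zeta\,p^{\mathsf T}Q'p\Big]=k\Phi(0,0)-\frac{\beta^2}2\,\mathbb E\Big[\int M^{\mathsf T}\hat AM+\mathcal K\Big].
$$
The deterministic terms satisfy
$$
k\Phi(0,0)-\frac{\beta^2}2\int\hat\zeta\langle Q,Q'\rangle=k\mathcal P+\frac{\beta^2}2\int\langle\hat A,Q\rangle .
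$$
This proves (8) with $\hat A$ in place of $A$ and $\frac{\beta^2}2\mathbb E\mathcal K$ in place of $c\,\mathbb E\omega^2$.

**Removing the truncation at $s$.** By (I3), $\hat\zeta-\zeta$ is at most $s$ and is supported in $[0,Cs]$. The process $X$ solves (5) with
$$
f=\beta^2\big[(\hat\zeta-\zeta)Q'M+\hat\zeta Q'(p-M)\big].
$$
We have $|(Q'y)_i|^2\le Q'_{ii}\,y^{\mathsf T}Q'y$ for every vector $y$. Cauchy–Schwarz therefore gives (6) with $\omega=C(\sqrt{\mathcal K}+s^{3/2})$.

On $[0,Cs]$ all coordinates of $X$ agree, and $X_1^\circ$ is the scalar diffusion $Y$. By (7), $|\mathbb EM_1(u)^2-u|\le C\,\mathbb E\omega$ there. Replacing $\hat A$ by $A$ thus costs at most $Cs^2\mathbb E\omega$. This is absorbed by the terms $-c\,\mathbb E\omega^2+Cs^3$, which proves (a).

**The additional field.** For (b), take $k=1$, $Q(u)=u$ and $\zeta=\alpha$, with no multiplier. At $u=q_*$ insert one more level, with exponent $\alpha_*$ and zero increment of $Q$. It carries the field $\sqrt w\,G$, which does not depend on $t$. The exponents remain nondecreasing, so the interpolation bound is unchanged. Its value at $t=1$ is $p_s(Z_w)$.

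Since $\Phi(q_*,y)=\log(2\cosh y)+\beta^2(1-q_*)/2$, the single-site recursion just below the new level equals
$$
\frac1{\alpha_*}\log\mathbb E\,e^{\alpha_*\Phi(q_*,y+\sqrt wG_1)}=\Phi(q_*,y)+\frac w2\big(1-(1-\alpha_*)\tanh^2y\big)+O(w^2).
$$
The error is uniform in $y$, by Taylor expansion of $\cosh^{\alpha_*}$.

Apply the preceding two steps on $[0,q_*]$ with this terminal function. Now $A=0$, and $\mathbb E\tanh^2X(q_*)\ge q_*-C\,\mathbb E\omega$ by (7). Finally $Cw\,\mathbb E\omega-c\,\mathbb E\omega^2\le Cw^2$. This proves (b). $\square$

## 4 Locking near the top of the support

For a triple $(x,y,z)$ of configurations, define
$$
\begin{gathered}
q=R(x,z),\qquad g=R(x,y)-R(x,z),\qquad r=R(y,z),\\
\Delta=\min(r,q_*)-q,\qquad\rho=(r-q_*)_+ .
\end{gathered}\tag{10}
$$
When $0\le g<\Delta$, ultrametricity would force $g=0$.

**Proposition 5 (Overlap estimates).** *There are $\Delta_0,\theta\in(0,1)$ such that the following hold with probability tending to one. For every $r>q_*$,*
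$$
\pi^{\otimes2}\{R=r\}\le\exp\big(Cn^{1/3}-cn(r-q_*)^4\big).\tag{11}
$$
*For all values of $(q,g,r)$ with $q\ge q_*-\Delta_0$, $0<g\le\theta\Delta$ and $\rho\le\Delta_0$,*
$$
\pi^{\otimes3}\{(x,y,z)\text{ has these values}\}\le\exp\big(Cn^{1/3}-cn\Delta g^2+Cn\rho^3\big).\tag{12}
$$

*Proof.* There are at most $(n+1)^3$ overlap matrices of each size, and $ns^3\le n^{1/3}$. By (1) and (2), it suffices to show that $p_s(Z(\mathsf R))-k\mathcal P-Cs^3$ is at most $-c(r-q_*)^4$ in the first case, and at most $-c\Delta g^2+C\rho^3$ in the second.

**Two replicas.** Take $Q'=\mathbf 1\mathbf 1^{\mathsf T}$ and $\zeta=\alpha/2$ until both clocks equal $r$. Then take $Q'=I$ and $\zeta=1$ until they equal one. The integrand in (8) vanishes: in the first stage $X_1=X_2$ and $A\mathbf 1=0$, and in the second $A=0$.

In the second stage, $M_1^\circ$ and $M_2^\circ$ are conditionally independent martingales. Hence $\mathbb EM_1^\circ(U)M_2^\circ(U)=\Gamma(r)$. By (7) and (8),
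$$
p_s(Z(\mathsf R))\le2\mathcal P-\lambda(r-\Gamma(r))+C\lambda^2+Cs^3 .
$$
Optimize over $\lambda$ and use (4).

**A scheme for three replicas.** Number the replicas $x,y,z$ as $1,2,3$. Take $\Delta_0\le q_*/2$ so small that $\alpha\ge\frac9{10}\alpha_*$ on $[q_*-\Delta_0,q_*)$, and take $\theta\le1/11$. We will decrease both numbers further. The constants $c,C$ below do not depend on them. Put
$$
\varepsilon=g/3,\qquad\varepsilon'=(r-q_*+12\varepsilon)_+,\qquad h=\varepsilon+\varepsilon',
$$
$$
q_1=q+\varepsilon,\qquad q_2=r-3\varepsilon-\varepsilon'=\min(r-3\varepsilon,\ q_*-15\varepsilon).
$$
Then $\Delta/2\le q_2-q_1\le\Delta\le\Delta_0$. Also put
$$
\chi=\tfrac23\alpha_*,\qquad\chi'=\tfrac12(1+\alpha_*),\qquad\kappa(t)=\frac{\chi}{\alpha(t)-\chi}.
$$
On $[q_*-\Delta_0,q_*)$ we have $2\le\kappa<3$.

The scheme has six stages. Entries of $Q'$ that are not mentioned are zero.

1. Take $Q'=\mathbf 1\mathbf 1^{\mathsf T}$ and $\zeta=\alpha(Q_{11})/3$ until all clocks equal $q_1$.
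2. Take $Q'_{22}=Q'_{23}=Q'_{33}=1$ and $\zeta=\alpha(Q_{22})/2$ until clocks $2$ and $3$ equal $q_2$.
3. For a time $\varepsilon$, take $\zeta=\chi$ and
$$
Q'=\begin{pmatrix}\kappa(Q_{11})&2&-1\\2&5\kappa(Q_{22})&3\\-1&3&2\kappa(Q_{33})\end{pmatrix}.
$$
4. Advance the smallest clocks at unit rate, with $Q'$ diagonal and $\zeta=\alpha(\min_iQ_{ii})$, until all clocks equal $q_*$.
5. For a time $\varepsilon'$, take $\zeta=\chi'$, $Q'_{23}=1$ and $Q'_{22}=Q'_{33}=\chi'/(1-\chi')$.
6. Advance all clocks to one, with $Q'$ diagonal and $\zeta=1$.

In stage 3 the equations for the clocks are separable. The clocks stay below $q_*$ because their rates are less than $15$. With $\kappa$ replaced by $2$, the displayed matrix has leading minors $2,16,24$, so $Q'\succ0$. In stage 5, $Q'\succeq0$ because $\chi'>1/2$. The clocks stay below one there if $\Delta_0$ is small, since $\varepsilon'\le2\Delta_0$.

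The function $\zeta$ is nondecreasing, because
$$
\tfrac12\alpha_*<\chi<\tfrac9{10}\alpha_*<\alpha_*<\chi'<1.
$$
The final entries are $Q_{12}=q+g$, $Q_{13}=q$ and $Q_{23}=r$, as required.

The integrand in (8) vanishes in stages 1 and 2, where the moving coordinates of $X$ coincide. It vanishes in stages 4 and 6, where $A=0$. In stages 3 and 5, respectively,
$$
y^{\mathsf T}Ay=\chi\big[2(y_1-y_2)^2-(y_1-y_3)^2+3(y_2-y_3)^2\big],\qquad y^{\mathsf T}Ay=\chi'(y_2-y_3)^2 .
$$
Define
$$
\Lambda_{ij}=\mathbb E(M_i-M_j)^2-(Q_{ii}+Q_{jj}-2Q_{ij}).
$$
With $\lambda=0$, inequality (8) becomes
$$
p_s(Z(\mathsf R))\le3\mathcal P-\tfrac{\beta^2}2\mathcal I-c\,\mathbb E\omega^2+Cs^3,\tag{13}
$$
where
$$
\mathcal I=\chi\int_{\text{stage 3}}(2\Lambda_{12}-\Lambda_{13}+3\Lambda_{23})\,du+\chi'\int_{\text{stage 5}}\Lambda_{23}\,du .
$$

**The gain in stage 3.** In this step and the next, $f=0$. Write $a_i=a(Q_{ii},X_i)$ and $e_{ij}=\beta^2\mathbb Ea_ia_j-1$. The differentiated Parisi equation gives
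$$
dM_i=\beta a_i\,dB_i-\beta^2a_i(AM)_i\,du.
$$
Consequently
$$
\begin{aligned}
\Lambda_{ij}'={}&Q'_{ii}e_{ii}+Q'_{jj}e_{jj}-2Q'_{ij}e_{ij}\\
&-2\beta^2\,\mathbb E\big[(M_i-M_j)\big(a_i(AM)_i-a_j(AM)_j\big)\big].
\end{aligned}\tag{14}
$$

At the start of stage 3, $X$ has the law of $(Y_{q_1},Y_{q_2},Y_{q_2})$. Since $m_q$ is a martingale and $\Gamma(q)=q$ on $[0,q_*]$, every $\Lambda_{ij}$ vanishes at that time. Put
$$
D=m_{q_2}-m_{q_1},\qquad V=\mathbb E(a_{q_2}-a_{q_1})^2.
$$
At the same time, by (3) and the form of $A$,
$$
e_{11}=e_{22}=e_{33}=e_{23}=0,\qquad e_{12}=e_{13}=-\tfrac12\beta^2V,\qquad AM=\chi D\,(-1,2,-1)^{\mathsf T}.
$$
By Itô's formula, the expectation of any fixed polynomial in the $M_i$ and $a_i$ changes by $O(\varepsilon)$ during the stage. Throughout stage 3, (14) therefore gives
$$
\begin{aligned}
\Lambda'_{12}&=2\beta^2V-2\beta^2\chi\,\mathbb E[D^2(a_{q_1}+2a_{q_2})]+O(\varepsilon),\\
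\Lambda'_{13}&=-\beta^2V-2\beta^2\chi\,\mathbb E[D^2(a_{q_1}-a_{q_2})]+O(\varepsilon),\\
\Lambda'_{23}&=O(\varepsilon).
\end{aligned}
$$

Let $\nu=\beta^2(q_2-q_1)\mathbb Ea_{q_1}^3$. Jensen's inequality and (3) give $\nu\ge\Delta/(2\beta)$. The stochastic equations in (I1) give
$$
\mathbb E[D^2a_{q_i}]=\nu+O(\Delta^{3/2})\qquad(i=1,2).
$$
Together with the second identity in (3), they also give
$$
V=\beta^2\int_{q_1}^{q_2}\mathbb Eb_t^2\,dt+O(\Delta^{3/2})\ge\tfrac95\alpha_*\nu-C\Delta^{3/2}.
$$
It follows that
$$
\begin{aligned}
(2\Lambda_{12}-\Lambda_{13}+3\Lambda_{23})'&=5\beta^2V-2\beta^2\chi\,\mathbb E[D^2(a_{q_1}+5a_{q_2})]+O(\varepsilon)\\
&\ge\beta^2(9\alpha_*-12\chi)\nu-C\Delta^{3/2}-C\varepsilon .
\end{aligned}
$$
Since $12\chi=8\alpha_*$, this is at least $c\Delta$ when $\Delta_0$ and $\theta$ are small. Integrating twice, stage 3 contributes at least $c\Delta\varepsilon^2$ to $\mathcal I$.

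**The loss in stage 5.** Suppose $\varepsilon'>0$, so that $q_2=q_*-15\varepsilon$. During stages 3–5, the rows $2$ and $3$ of $Q'$ are bounded by $C(Q'_{22}+Q'_{33})$, whose integral is $O(h)$. By Itô's formula, $e_{22}$, $e_{33}$, $e_{23}$ and $\mathbb E(M_2-M_3)^2$ remain $O(h)$.

For the pair $(2,3)$, the last term in (14) is $O(\varepsilon)$ in stage 3, zero in stage 4, and $O(h)$ in stage 5. Hence $|\Lambda'_{23}|\le Ch(Q'_{22}+Q'_{33})$, and so $\Lambda_{23}=O(h^2)$. Stage 5 contributes $O(h^3)$. For the unperturbed diffusion we have proved
$$
\mathcal I^\circ\ge c\Delta\varepsilon^2-Ch^3.\tag{15}
$$

**The effect of the perturbation.** Suppose replicas $i$ and $j$ have moved together until time $u_0$. Suppose also that the absolute values of the entries in rows $i$ and $j$ of $Q'$ integrate to $O(t)$ over $[u_0,u]$, where $t\le1$.

Put $\xi=X-X^\circ$. By (6) and (7), $|\xi|\le C\omega$ and $|\xi_i(u)-\xi_j(u)|\le C\omega\sqrt t$. Put $S=|X_i^\circ(u)-X_j^\circ(u)|+\sqrt t$. Then $\mathbb ES^4\le Ct^2$ and $|M_i^\circ-M_j^\circ|\le CS$. Moreover
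$$
M_i-M_i^\circ=\xi_i\int_0^1a(Q_{ii},X_i^\circ+v\xi_i)\,dv .
$$
Since $a$ is bounded and Lipschitz in both variables,
$$
|(M_i-M_j)-(M_i^\circ-M_j^\circ)|\le C\omega S.
$$
Using $\omega\le C$, we conclude that
$$
|\Lambda_{ij}(u)-\Lambda_{ij}^\circ(u)|\le C\,\mathbb E[\omega S^2]\le Ct\,(\mathbb E\omega^2)^{1/2}.
$$

In stage 3, apply this with $t=\Delta$ and $u_0$ the end of stage 1. In stage 5, apply it to the pair $(2,3)$ with $t=h$ and $u_0$ the end of stage 2. We obtain
$$
|\mathcal I-\mathcal I^\circ|\le C(\Delta\varepsilon+h^2)(\mathbb E\omega^2)^{1/2}.
$$
Insert this and (15) into (13), and maximize over $\mathbb E\omega^2$:
$$
p_s(Z(\mathsf R))\le3\mathcal P-c\Delta\varepsilon^2+C\Delta^2\varepsilon^2+Ch^3+Cs^3 .
$$
Finally $h\le13\varepsilon+\rho$, so $h^3\le C(\theta\Delta\varepsilon^2+\rho^3)$. Taking $\Delta_0$ and $\theta$ small enough proves (12). $\square$

## 5 Coverage and coarse locking

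Proposition 5 concerns independent Gibbs samples, whereas consecutive points of a path are strongly dependent. We will replace each point by a Gibbs sample from a neighborhood of it. For $0<d<q_*$, put
$$
\mathcal N_d(x)=\{\sigma:R(x,\sigma)\ge q_*-d\}.
$$
The first lemma says that almost all of these neighborhoods are heavy enough.

**Lemma 6 (Coverage near $q_*$).** *For every $0<d<q_*$ there are $K,\eta_0>0$ with the following property. If $N$ is deterministic and $n^{1/3}\le N\le\eta_0n$, then with probability tending to one,*
$$
\pi\{x:\pi(\mathcal N_d(x))<e^{-KN}\}\le e^{-2N}.
$$

*Proof.* Let $\eta=N/n$, $w_1=K_1\eta$ and $K=8K_1+3$, with $K_1$ to be chosen and $\eta_0\le1/K_1$. By Lemma 4(b), (1) and (2), with probability tending to one,
$$
\frac1n\log\frac{Z_{w_1}}Z\le\frac{w_1}2\big(1-(1-\alpha_*)q_*\big)+C(w_1^2+\eta).\tag{16}
$$
Work on this event, and suppose that the set $E$ in the statement has mass greater than $e^{-2N}$. Let $\pi_E$ be $\pi$ conditioned on $E$. Then
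$$
\pi_E^{\otimes2}\{R\ge q_*-d\}\le e^{-(K-2)N}.
$$

Define
$$
\Xi_w=\int e^{\sqrt wG\cdot\sigma}\,d\pi_E,\qquad\varphi(w)=\frac1{n\alpha_*}\log\mathbb E_G\Xi_w^{\alpha_*}.
$$
The left side of (16) is at least $\varphi(w_1)-2\eta$. Gaussian integration by parts gives
$$
\varphi'(w)=\frac12\Big[1-(1-\alpha_*)\frac{\mathbb E_G[\Xi_w^{\alpha_*}\langle R\rangle_w]}{\mathbb E_G\Xi_w^{\alpha_*}}\Big].
$$
Here $\langle\cdot\rangle_w$ averages two independent samples from $\pi_E$ tilted by the field. The denominator is at least one by Jensen's inequality.

Jensen's inequality also gives $\mathbb E_G\Xi_w^{2\alpha_*-4}\le e^{8nw}$. By Cauchy–Schwarz, for all $\sigma,\sigma'$,
$$
\mathbb E_G\big[\Xi_w^{\alpha_*-2}e^{\sqrt wG\cdot(\sigma+\sigma')}\big]\le e^{8nw}.
$$
For $w\le w_1$, pairs with $R\ge q_*-d$ therefore contribute at most $e^{8K_1N-(K-2)N}=e^{-N}\le d/2$ to the ratio. The ratio is thus at most $q_*-d/2$. Integrating and comparing with (16), we get
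$$
\tfrac14(1-\alpha_*)\,dK_1\le C+2+CK_1^2\eta .
$$
This is false if $K_1$ is chosen large and then $\eta_0$ small. $\square$

Estimate (12) requires $g\le\theta\Delta$. The next lemma will supply this hypothesis for consecutive references. Let
$$
\mathcal C(d)=\{(x,y,z):R(y,z)\ge q_*-d,\ |R(x,y)-R(x,z)|>3\sqrt d\}.
$$

**Lemma 7 (Coarse locking).** *For every $0<d<q_*$ there is $c_d>0$ such that (11) implies $\pi^{\otimes3}(\mathcal C(d))\le e^{-c_dn}$.*

*Proof.* Fix an overlap matrix occurring in $\mathcal C(d)$, and let $w$ be its $\pi^{\otimes3}$-probability. Put $p=\lceil1/d\rceil$, and sample $x,y_1,\dots,y_p,z_1,\dots,z_p$ independently from $\pi$. By two applications of Jensen's inequality, all $p^2$ triples $(x,y_i,z_j)$ have the given matrix with probability at least $w^{p^2}$.

Suppose this happens. Suppose also that $R(y_i,y_j)$ and $R(z_i,z_j)$ are at most $q_*+d$ for all $i\ne j$. The barycenters then satisfy
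$$
R(\bar y-\bar z,\bar y-\bar z)\le2(q_*+d+1/p)-2(q_*-d)\le6d.
$$
By Cauchy–Schwarz, this contradicts $|R(x,\bar y-\bar z)|>3\sqrt d$. Hence
$$
w^{p^2}\le p^2\,\pi^{\otimes2}\{R>q_*+d\},
$$
which is exponentially small by (11). Sum over the at most $(n+1)^3$ matrices. $\square$

## 6 Doubling along a path

*Proof of Theorem 2.* Put $\delta_1=\min(\delta/4,\Delta_0/3)$. Choose $d>0$ so small that $d'=3d+3\sqrt d$ satisfies
$$
3\sqrt{d'}\le\theta\delta_1/2.
$$
In particular $d'\le\delta_1/2$. Take $K$ from Lemma 6 for this $d$, and put $K_0=3K+4$ and $\eta=N/n$. We work on the events of Proposition 5 and Lemma 6. Constants may now depend on $\delta$, and $\eta$ is assumed smaller than a constant chosen last.

**Forbidden triples.** Let $\gamma=K_3\eta^{1/3}$, with $K_3\ge1$. In the notation (10), let $\mathcal F$ be the set of triples with
$$
q_*-3\delta_1\le q\le q_*-\delta_1,\qquad\gamma\le g\le\theta\Delta .
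$$
We claim that $\pi^{\otimes3}(\mathcal F)\le e^{-K_0N}$ if $K_3$ is large.

By (11), triples with $\rho>K_2\eta^{1/4}$ have mass at most $\frac12e^{-K_0N}$ for a large constant $K_2$. To the remaining triples we apply (12). If $\rho>0$, then $\Delta\ge\delta_1$, so
$$
\rho^3\le K_2^3\eta^{3/4},\qquad\Delta g^2\ge\delta_1\eta^{2/3}.
$$
For small $\eta$, the term $Cn\rho^3$ is therefore at most half of $cn\Delta g^2$. In all cases $n\Delta g^2\ge ng^3\ge K_3^3N$. Summing (12) over overlap matrices proves the claim.

**The retained set.** Let $\Omega$ consist of the configurations $y$ such that
$$
\pi(\mathcal N_d(y))\ge e^{-KN},\qquad\pi^{\otimes2}\{(x,z):(x,y,z)\in\mathcal C(d)\}\le e^{-K_0N}.
$$
Lemmas 6 and 7 and Markov's inequality give
$$
\pi(\Omega^c)\le e^{-2N}+e^{K_0N-c_dn}\le e^{-N}.
$$
For $x\in\Omega$, let $v(x)$ be the mean of $\pi(\cdot\mid\mathcal N_d(x))$. By (11),
$$
R(v(x),v(x))\le q_*+\delta/2+e^{2KN}\pi^{\otimes2}\{R>q_*+\delta/2\}\le q_*+\delta .
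$$

**A sequence of references.** Let $x_0,\dots,x_L$ be a path as in the theorem, with $c\le d$. Repeating a point if necessary, assume $L\ge1$. Since $N\ge n^{1/3}$, we have $L+1\le e^N$.

Sample $\tau_i$ from $\pi(\cdot\mid\mathcal N_d(x_i))$, independently over $i$. Each of these laws has density at most $e^{KN}$ with respect to $\pi$. Lemma 7 gives $\pi^{\otimes3}(\mathcal C(d'))\le e^{-K_0N}$. By a union bound, the following hold with probability at least $1-3e^{-N}$:

- (i) no triple $(\tau_i,\tau_j,\tau_k)$ with distinct indices lies in $\mathcal C(d')\cup\mathcal F$;
- (ii) no triple $(\tau_j,x_i,\tau_i)$ with $j\ne i$ lies in $\mathcal C(d)$.

Fix such an outcome. The step size gives $R(\tau_{i+1},x_i)\ge q_*-3d$, so (ii) implies
$$
R(\tau_i,\tau_{i+1})\ge q_*-d'.\tag{17}
$$

**First passages have small overshoot.** Fix $i$ and a level $t\in[q_*-2\delta_1,q_*-\delta_1]$. Suppose $j>i$ is the first index with $R(\tau_i,\tau_j)\le t$. By (17), $j\ge i+2$.

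Consider the triple $(\tau_i,\tau_{j-1},\tau_j)$. It is not in $\mathcal C(d')$, so $0<g\le\theta\delta_1/2$. Hence $q\in[q_*-3\delta_1,q_*-\delta_1]$. By (17), $\Delta\ge\delta_1/2$, and so $g\le\theta\Delta$. Since the triple is not in $\mathcal F$, we must have $g<\gamma$. Thus
$$
t-\gamma<R(\tau_i,\tau_j)\le t.\tag{18}
$$

**The doubling inequality.** Suppose, for a contradiction, that $R(\tau_0,\tau_L)\le q_*-2\delta_1$. For $t\ge q_*-2\delta_1$, define
$$
\ell(t)=\min\{k-i:\ i<k,\ R(\tau_i,\tau_k)\le t\}.
$$
Let $t$ also satisfy $t+3\gamma/\theta\le q_*-\delta_1$, and choose $i<k$ attaining $\ell(t)$. Starting from $i$, the index $k$ is the first passage to level $t$. Let $j$ be the first passage to level $t+2\gamma$. By (18),
$$
R(\tau_i,\tau_k)\in(t-\gamma,t],\qquad R(\tau_i,\tau_j)\in(t+\gamma,t+2\gamma].
$$
So $i<j<k$, and the triple $(\tau_i,\tau_j,\tau_k)$ has $\gamma<g<3\gamma$. Its value of $q$ is in the range that defines $\mathcal F$. By (i), $\Delta<g/\theta$. Since $t+3\gamma/\theta<q_*$, this forces
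$$
R(\tau_j,\tau_k)<t+3\gamma/\theta.
$$
Both $[i,j]$ and $[j,k]$ therefore have end-to-end overlap at most $t+3\gamma/\theta$. Hence
$$
\ell(t)\ge2\,\ell(t+3\gamma/\theta).
$$
Iterating from $t=q_*-2\delta_1$ gives
$$
L\ge2^{\lfloor\theta\delta_1/(3\gamma)\rfloor}.
$$
Since $\gamma=K_3(N/n)^{1/3}$, this contradicts the assumed bound on $L$ when $c$ is small.

**Return to the path.** We have shown that $R(\tau_0,\tau_L)>q_*-2\delta_1$ whenever (i) and (ii) hold. Applying (ii) to $(\tau_0,x_L,\tau_L)$ gives $R(\tau_0,x_L)\ge q_*-3\delta_1$. Taking the expectation over the references,
$$
R(v(x_0),x_L)\ge q_*-3\delta_1-6e^{-N}\ge q_*-\delta .
$$
The disorder event, $\Omega$ and $v$ were all fixed before the path was chosen. The conclusion therefore holds for every admissible path simultaneously. $\square$

## 7 From long paths to typical-state mixing

*Proof of Theorem 1.* Apply Theorem 2 with $\delta=q_*/2$ and $N=n^{1/3}$, and put $L=\lfloor\exp(cn^{2/9})\rfloor$. Set $v=0$ outside $\Omega$, and define
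$$
S(x)=\{\sigma:R(\sigma,v(x))>0\}.
$$
Spin-flip symmetry gives $\pi(S(x))\le1/2$.

Let $(x_i)$ be a chain that preserves $\pi$ and changes at most $cn$ spins per step, started from $x_0\sim\pi$. Every $x_i$ has law $\pi$. Hence $x_0,\dots,x_L$ all lie in $\Omega$, except with probability at most $(L+1)e^{-n^{1/3}}=o(1)$. On that event,
$$
R(x_i,v(x_0))\ge q_*-\delta\qquad(0\le i\le L).\tag{19}
$$
By Markov's inequality, for all $x_0$ outside a set of Gibbs mass $o(1)$, the conditional law of $x_L$ given $x_0$ puts mass $1-o(1)$ on $S(x_0)$. Its distance from $\pi$ is then at least $1/2-o(1)$. Distance to equilibrium is nonincreasing in time, so this proves the assertion for discrete chains.

Heat-bath dynamics is a single-site chain run at the times of an independent Poisson process of rate $n$. By time $t_0=L/(2n)$ it has made at most $L$ steps, with probability tending to one. The same argument gives $T(\sigma_0)\ge t_0$ with probability tending to one. Decreasing $c$ absorbs the factor $2n$. $\square$

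*Proof of Corollary 3.* Let $B$ be the smallest stationary flow out of a set of mass between $1/5$ and $4/5$. The total jump rate is at most $n$, and the entropy of $\pi$ is at most $n\log2$. In this setting, [10, Lemma 8] states that
$$
\sum_x\pi(x)\|P_t(x,\cdot)-\pi\|_{\rm TV}\le\frac{\sqrt{2\log2}\;n}{B\sqrt t}+\frac25\qquad(t>0).
$$
At $t=t_0$, the left side is at least $1/2-o(1)$ by the preceding proof. Thus $B\le Cn/\sqrt{t_0}$, which proves the first assertion.

For the second, we may assume $\delta<q_*$. Use Theorem 2 and (19) with $\delta/3$ in place of $\delta$, and let $t\le L/n$. Put $\bar\sigma(x)=\mathbb E[\sigma_{t/2}\mid\sigma_0=x,J]$. Reversibility gives
$$
\begin{aligned}
\mathbb E[R(\sigma_0,\sigma_t)\mid J]&=\int R(\bar\sigma,\bar\sigma)\,d\pi\ \ge\int\big(2R(\bar\sigma,v)-R(v,v)\big)\,d\pi\\
&\ge2(q_*-\delta/3)-(q_*+\delta/3)-o(1)=q_*-\delta-o(1),
\end{aligned}
$$
uniformly in $t\le L/n$. Since $\delta$ is arbitrary, this proves the second assertion. $\square$
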